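# Maximizing Multivariate Information with Perfect Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cohesion measures interpolate between total correlation and dual total correlation. They are maximized by maximum distance separable (MDS) codes when the alphabet size $q$ is large enough for such codes to exist. We prove sharp bounds for $n$ variables beyond that range. For order $n-2$ and $q\ge4$, every distribution obeys an entropic form of the Hamming bound, with equality exactly for perfect single-error-correcting codes. This bound fails for $q=3$ and $q=2$, where doubled and tripled Hamming codes are global maximizers at infinitely many lengths. For order $2$ we prove an entropic form of the Rao bound when $q\ge9$, show that it fails when $q\le4$, and find the binary maximum up to $o(n)$. Over every finite field there are infinitely many lengths at which no linear code maximizes Cohesion of order $n-2$.

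## I. INTRODUCTION

A measure of higher-order dependence is hard to interpret without knowing its largest value and the distributions that reach it. Reing, Ver Steeg and Galstyan [1] studied this question for Fujishige's generalized total correlations [2], which they named Cohesion measures. They gave an upper bound and showed that MDS codes attain it over sufficiently large alphabets. In applications, however, the alphabet is usually fixed and the number of variables is large. They left this case open, and suggested from experiments that the maximizers remain linear.

We determine how far their bound can be improved at orders $n-2$ and $2$, for the alphabets listed in Section II. Their bound is an entropic counterpart of the Singleton bound. Its replacements are counterparts of the Hamming and Rao bounds. Those two bounds hold for codes over every alphabet, but their entropic forms do not, because a distribution may give up some error correction in exchange for a more favorable joint entropy. At order $n-2$, this exchange can beat the Hamming bound exactly when $q\le3$.

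Section II defines the measures, summarizes the results and gives the extremal examples. Section III collects the tools, and Section IV contains the theorems and their proofs. Sections V and VI discuss earlier work and the remaining cases.

## II. COHESION MEASURES

### A. Definitions and the Constant Bound

Let $X=(X_1,\dots,X_n)$, $n\ge3$, have an arbitrary distribution $p$ on words over an alphabet of size $q\ge2$. Unless stated otherwise, entropies and $\log$ are in base $q$. ***Cohesion-k*** and the bound of [1] are

$$\mathcal C^{(k)}(X)=\sum_{|A|=k}H(X_A)-\binom{n-1}{k-1}H(X)\ \le\ k\binom{n-1}{k}.\tag{1}$$

Write $H_i$ for the entropy of $X_i$ given all other variables, and $H_{ij}$ for that of $(X_i,X_j)$ given all other variables. Put $D_i=\log q-H(X_i)$ and $I_{ij}=I(X_i;X_j)$. Then

$$\mathcal C^{(n-2)}=(n-1)H(X)-\sum_{i<j}H_{ij},\tag{2}$$

$$\mathcal C^{(2)}=(n-1)\Big(n\log q-\sum_iD_i-H(X)\Big)-\sum_{i<j}I_{ij}.\tag{3}$$

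For both orders the bound (1) equals $(n-1)(n-2)$. The corresponding MDS codes can exist only when $n\le q+1$.

### B. Summary of Main Results

Let $V=1+n(q-1)$ be the size of a Hamming ball of radius one, and set

$$B_t=(n-1)\Big(n-\log\Big(1+\frac{n(q-1)}t\Big)\Big)-\frac{n(t-1)}2.$$

In particular $B_1=(n-1)(n-\log V)$, which improves on (1) as soon as $n>q+1$. Theorems 1 and 2 prove the following bounds for all distributions.

| Order | Alphabet | Length | Bound | Attained, at lengths where they exist, by |
|---|---|---|---|---|
| $n-2$ | $q\ge4$ | $n\ge3$ | $B_1$ | exactly the perfect codes |
| $n-2$ | $q=3$ | $n\ge9$ | $B_2$ | doubled Hamming codes |
| $n-2$ | $q=2$ | $4\le n\le18$ | $B_2$ | doubled Hamming codes |
| $n-2$ | $q=2$ | $n\ge25$ | $B_3$ | tripled Hamming codes |
| $2$ | $q\ge9$ | $n\ge3$ | $B_1$ | exactly the saturated orthogonal arrays |

For prime powers $q$, the bounds of order $n-2$ are also sharp up to $o(n)$ at all large lengths (Corollary 1). Theorem 3 finds the binary maximum of order $2$ to the same accuracy. Corollary 2 gives the size of the improvement at every other intermediate order when $q\ge9$.

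### C. Cohesion of Repeated Hamming Codes

We identify a code with the uniform distribution on it. Let $C_0\subseteq\mathbb F_q^N$ have minimum distance at least $3$. Split $n$ coordinates into nonempty blocks of sizes $n_1,\dots,n_N$, and take all words whose vector of block sums lies in $C_0$. Any two block sums are determined by the others. Hence $H_{ij}=1$ if $i$ and $j$ share a block, and $H_{ij}=0$ otherwise. By (2),

$$\mathcal C^{(n-2)}=(n-1)\big(n-N+\log|C_0|\big)-\sum_b\binom{n_b}2.\tag{4}$$

If $C_0$ is the Hamming code of length $N=(q^r-1)/(q-1)$ and all blocks have size $t$, this equals $B_t$. For $t=2$ and $t=3$ we call the resulting code ***doubled*** and ***tripled***.

For 21 quaternary variables, (1) allows $380$, while the true maximum is the Hamming value $360$. For 26 ternary variables the doubled code gives $562$, although $B_1<560$. For six bits it gives $17$, although $B_1<16$. So the restriction $q\ge4$ in the first row of the table is necessary.

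## III. PRELIMINARIES

### A. Entropy of Weight Vectors

For a nonnegative vector $w$ with sum $|w|$, define

$$\Phi(w)=|w|\log|w|-\sum_aw_a\log w_a,\qquad \Psi(w)=\sum_{a<b}\Phi(w_a,w_b).$$

Both are homogeneous of degree one. We use three standard properties.

- ***Grouping:*** if the entries are split into groups, $\Phi(w)$ equals $\Phi$ of the vector of group sums plus the sum of $\Phi$ over the groups.
- ***Superadditivity:*** $\Phi$ is concave, so $\Phi(w)+\Phi(w')\le\Phi(w+w')$.
- ***Positivity:*** $\Phi(a,b)$ is a positive semidefinite kernel, since
$$\Phi(a,b)\ln q=\int_0^\infty(1-e^{-ua})(1-e^{-ub})\,\frac{du}{u^2}.$$
Both sides vanish when $ab=0$ and have mixed derivative $1/(a+b)$.

The next two lemmas compare $\Phi$ and $\Psi$ in opposite directions. Put $J_\beta=\Phi-\beta\Psi$. The Appendix proves the following fact about $J_\beta$ on probability vectors with three positive entries.

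**(T)** For $1/2<\beta\le2/3$, only the uniform vector can be a local maximum. For $2/3\le\beta<1$, only the uniform vector can be a local minimum.

**Lemma 1.** *For $\beta>1/2$ and $w$ of any length,*

$$\Phi(w)\le\beta\Psi(w)+\gamma(\beta)|w|,\qquad \gamma(\beta)=\max_{t\in\{1,2,3\}}\big(\log t-\beta(t-1)\log2\big).$$

*If $\beta>1$, equality requires that $w$ have at most one nonzero entry.*

*Proof.* Take a probability vector of the given length that maximizes $J_\beta$, and let $w_1\le\dots\le w_m$ be its positive entries. On this face of the simplex,

$$J_\beta\ln q=(\beta(m-1)-1)\sum_aw_a\ln w_a-\beta\sum_{a<b}(w_a+w_b)\ln(w_a+w_b).\tag{5}$$

If $m\ge2$, the second derivative of (5) in the direction $(1,-1,0,\dots,0)$ is

$$\sum_{a=1}^2\Big(\frac{\beta(m-1)-1}{w_a}-\sum_{c\ge3}\frac{\beta}{w_a+w_c}\Big)\ \ge\ \Big(\frac{\beta m}2-1\Big)\Big(\frac1{w_1}+\frac1{w_2}\Big).$$

It cannot be positive at a maximum, so $m\le2/\beta<4$. In particular, $m=1$ when $\beta>1$.

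If $m\le2$, then $J_\beta=(1-\beta)\Phi\le\gamma(\beta)$. If $m=3$, then $\beta\le2/3$, so $w$ is uniform by (T) and $J_\beta=\log3-2\beta\log2$. ∎

The maximum defining $\gamma$ is attained at $t=1$ for $\beta\ge1$, at $t=2$ for $\log_2\frac32\le\beta\le1$, and at $t=3$ for $\beta\le\log_2\frac32=0.58496\ldots$

The reverse comparison follows from the entropy inequality of Bristiel and Caputo for the complete graph [5]. We include a proof of the form needed here.

**Lemma 2** (Bristiel–Caputo). *Let $\kappa=\max\{\log2,\frac12\}$. If $w$ has length $q$, then $\Psi(w)\le\kappa(q-1)\Phi(w)$.*

*Proof.* Assume $|w|=1$. For $q=2$ the two sides are equal.

For $q=3$ the claim is $J_\beta\ge0$ with $\beta=\log_43\in(2/3,1)$. On the boundary of the simplex, $J_\beta=(1-\beta)\Phi\ge0$. By (T), an interior minimum is uniform, and there $J_\beta=0$.

For $q=4$, let $Z$ have law $w$. Let $L_1,L_2,L_3$ record the side containing $Z$ in each of the three splittings of the alphabet into two pairs. Any two of them determine $Z$, so $\sum_lH(L_l)\ge\frac32H(Z)$. Therefore $\Psi(w)=\sum_lH(Z\mid L_l)\le\frac32H(Z)$.

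For $q>4$, apply the last case to the restriction $w_S$ of $w$ to each set of four symbols. Superadditivity gives

$$\binom{q-2}2\Psi(w)\le\frac32\sum_{|S|=4}\Phi(w_S)\le\frac32\binom{q-1}3\Phi(w),$$

which is the claim. ∎

**Lemma 3.** *Let $w$ be a nonnegative $q\times q$ matrix with row sums $R_a$ and column sums $S_b$. Then*

$$\sum_{a,b}\Phi(R_a-w_{ab},\,S_b-w_{ab})\le\kappa(q-1)\big(\Phi(R)+\Phi(S)\big).$$

*Proof.* We have $\Phi(x,x)=2x\log2$. By superadditivity, the left side is at most $\sum_{a,b}\Phi(R_a,S_b)-2|w|\log2$. By positivity,

$$\sum_{a,b}\Phi(R_a,S_b)\le\frac12\sum_{a,a'}\Phi(R_a,R_{a'})+\frac12\sum_{b,b'}\Phi(S_b,S_{b'})=\Psi(R)+\Psi(S)+2|w|\log2.$$

Now apply Lemma 2. ∎

### B. Codes, Arrays and Divergences

A code is ***perfect*** if the balls of radius one around its words partition the space. A ***saturated orthogonal array*** is a code with $V$ words whose coordinates are uniform and pairwise independent. When $q$ is a prime power and $n=(q^r-1)/(q-1)$, the Hamming code is perfect, and its dual, the simplex code, is a saturated orthogonal array [3], [4].

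For a linear code, $H_{ij}$ is $2$ minus the rank of columns $i,j$ of a parity-check matrix. Comparing (1) and (2) shows that $\mathcal C^{(n-2)}$ of a linear code equals $\mathcal C^{(2)}$ of its dual.

**Proposition 1** (Kabatyanskii–Panchenko [6]). *For each prime power $q$, there are codes in $\mathbb F_q^N$ of minimum distance at least $3$ with $(1-o(1))\,q^N/(1+N(q-1))$ words as $N\to\infty$.*

For a distribution $P$ on the alphabet, let $D(P)=\sum_aP_a\ln(qP_a)$ and $\chi^2(P)=q\sum_aP_a^2-1$. For $q=2$, Pinsker's inequality gives $\chi^2\le2D$. For larger alphabets, the best constant comes from the critical temperature of the mean-field Potts model. The Appendix recalls the proof.

**Proposition 2** (Ellis–Wang [7]). *For $q\ge3$, $\;D(P)\ge\frac{(q-1)\ln(q-1)}{q(q-2)}\,\chi^2(P)$.*

## IV. MAXIMIZING DISTRIBUTIONS

### A. Order $n-2$

The plan is to add at most one error to $X$, and to bound the uncertainty this creates by the uncertainty created by two erasures.

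**Theorem 1.** *Every distribution satisfies $\mathcal C^{(n-2)}\le B_t$ in each of these cases:*

- *(a) $q\ge4$, $n\ge3$, $t=1$;*
- *(b) $q=3$, $n\ge9$, $t=2$;*
- *(c) $q=2$, $4\le n\le18$, $t=2$;*
- *(d) $q=2$, $n\ge25$, $t=3$.*

*The bound is attained when $q$ is a prime power and $n=t(q^r-1)/(q-1)$. In case (a), equality holds if and only if $X$ is uniform on a perfect code.*

*Proof.* Set

$$W=t+n(q-1),\qquad \beta=\frac{W}{2\kappa(q-1)(n-1)}.$$

In the four cases, $\beta$ equals

$$\frac V{V-q},\qquad\frac{n+1}{n-1}\log_43,\qquad\frac{n+2}{2n-2},\qquad\frac{n+3}{2n-2}.$$

In the stated ranges we therefore have

$$\beta>\tfrac12,\qquad \gamma(\beta)=\log t-\beta(t-1)\log2,\qquad (n-2)(q-1)\ge t.$$

Let $Y$ equal $X$ with probability $t/W$, and each Hamming neighbor of $X$ with probability $1/W$. Since $H(Y)\le n$,

$$H(X)=H(Y)-H(Y\mid X)+H(X\mid Y)\le n-\log W+\frac{t\log t}W+H(X\mid Y).\tag{6}$$

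The quantity $W\cdot H(X\mid Y)$ is the sum over words $y$ of $\Phi$ applied to the weights on the ball around $y$. These weights are $tp(y)$ at the center and $p(x)$ at each neighbor $x$.

An *$i$-line* is a set of $q$ words that differ only in coordinate $i$. Let $s_i(y)$ be the probability of the $i$-line through $y$ with $y$ removed, and let $s(y)=(s_1(y),\dots,s_n(y))$. Let $\ell_i(y)$ be the restriction of $p$ to the whole line, with the entry at $y$ multiplied by $t$.

The function $u\mapsto\Phi(c,u)$ is concave and vanishes at zero, so it is subadditive. Thus

$$\Phi(c,s_1,\dots,s_n)=\Phi(s)+\Phi(c,|s|)\le\Phi(s)+\sum_i\Phi(c,s_i).$$

Group the neighbors of $y$ by direction and use this with $c=tp(y)$. We obtain

$$W\cdot H(X\mid Y)\le\sum_y\Phi(s(y))+\sum_i\sum_y\Phi(\ell_i(y)).\tag{7}$$

As $y$ runs through one $i$-line, the vectors $\ell_i(y)$ add up to $t+q-1$ times the restriction of $p$ to that line. Superadditivity gives

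$$\sum_y\Phi(\ell_i(y))\le(t+q-1)H_i.\tag{8}$$

Since $\sum_y|s(y)|=n(q-1)$, Lemma 1 gives

$$\sum_y\Phi(s(y))\le\beta\sum_{i<j}\sum_y\Phi(s_i(y),s_j(y))+n(q-1)\gamma(\beta).\tag{9}$$

Fix $i<j$. Each assignment of the other coordinates restricts $p$ to a $q\times q$ matrix. The numbers $s_i(y)$ and $s_j(y)$ are its column and row sums through $y$ with the entry $p(y)$ removed. Summed over all assignments, the terms $\Phi(R)$ and $\Phi(S)$ of Lemma 3 give $H_{ij}-H_j$ and $H_{ij}-H_i$, by the chain rule. Hence

$$\sum_y\Phi(s_i(y),s_j(y))\le\kappa(q-1)(2H_{ij}-H_i-H_j).\tag{10}$$

Combining (7)–(10) and substituting the value of $\beta$,

$$H(X\mid Y)\le\frac1{n-1}\sum_{i<j}H_{ij}+\frac{n(q-1)\gamma(\beta)}W-\frac{(n-2)(q-1)-t}{2W}\sum_iH_i.\tag{11}$$

Drop the last term and insert the result in (6). By (2),

$$\frac{\mathcal C^{(n-2)}}{n-1}\le n-\log\frac Wt-\frac{n(t-1)\log2}{2\kappa(n-1)}.$$

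In every case either $t=1$ or $\kappa=\log2$, so the right side is $B_t/(n-1)$. Equation (4) shows that the bound is attained at the stated lengths.

Suppose that equality holds in case (a). The coefficient of $\sum_iH_i$ in (11) is strictly negative, so no line contains two points of the support. Since $\beta>1$, Lemma 1 shows that each $s(y)$ has at most one nonzero entry. Every ball thus contains at most one point of the support. Equality in (6) makes $Y$ uniform. So every ball contains exactly one such point, of probability $Vq^{-n}$, and $X$ is uniform on a perfect code.

Conversely, a perfect code has $H_{ij}=0$ and $H(X)=n-\log V$, so it attains $B_1$. ∎

Between the Hamming lengths, nonlinear codes come close to the bound, while linear codes may not.

**Corollary 1.** *Fix a prime power $q$. Let $t=3$ if $q=2$, $t=2$ if $q=3$, and $t=1$ otherwise. As $n\to\infty$,*

$$\max_X\mathcal C^{(n-2)}(X)=B_t-o(n).$$

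*Along the lengths $n=\lfloor\sqrt2\,q^j\rfloor$, every linear code falls short of this maximum by $\Omega(n)$.*

*Proof.* For the first claim, use Theorem 1 and apply (4) to a code from Proposition 1, with $N=\lceil n/t\rceil$ blocks of size at most $t$.

For the second, take a linear code of redundancy $r\ge1$; the full space has Cohesion zero. Distribute its parity-check columns among the $N=(q^r-1)/(q-1)$ projective points, assigning zero columns arbitrarily. Two columns at the same point have $H_{ij}\ge1$.

Put $\sigma=n/N$ and $u=\lfloor\sigma\rfloor$. Every integer $m\ge0$ satisfies $\binom m2\ge um-\binom{u+1}2$. Summing over the points shows that $\sum_{i<j}H_{ij}\ge n\big(u-\binom{u+1}2/\sigma\big)\ge0$. Also $r\ge\log(n(q-1)/\sigma)$. By (2),

$$\frac{\mathcal C^{(n-2)}}{n-1}\le n-\log(n(q-1))+g(\sigma),\qquad g(\sigma)=\log\sigma-u+\binom{u+1}2\frac1\sigma.$$

The function $g$ is continuous and tends to $-\infty$ at $0$ and at $\infty$. It increases on $(0,1]$ and is strictly convex in $\ln\sigma$ between consecutive positive integers. At an integer $u$ it equals $\log u-(u-1)/2$, which is largest at $u=t$. So $g(\sigma)<g(t)$ whenever $\sigma$ is not an integer.

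Along the stated lengths, every limit point of $\sigma$ in $(0,\infty)$ has the form $\sqrt2(q-1)q^i$ with $i\in\mathbb Z$, and is irrational. Thus $\limsup g(\sigma)<g(t)$ for any choice of linear codes. The claim follows because $B_t/(n-1)=n-\log(n(q-1))+g(t)+o(1)$. ∎

### B. Order $2$

Duality does not carry Theorem 1 over to nonlinear distributions, so we use a spectral argument. In Lemma 4 and in the proofs of this subsection, all information quantities are in nats.

**Lemma 4.** *Let $\tau\ge1$ satisfy $\chi^2(P)\le\frac12\tau(q-1)D(P)$ for all $P$, and put $\varepsilon=\ln\tau+1/\tau-1$. If $3(q-1)(n-2)>20q$, then*

$$\mathcal C^{(2)}\le(n-1)(n\ln q-\ln V+\varepsilon).$$

*Equality requires all $D_i$ and $I_{ij}$ to vanish.*

*Proof.* On the support of $p$, define the positive semidefinite matrices

$$K_0(x,y)=\sqrt{p(x)p(y)},\qquad K_i(x,y)=\sqrt{p(x)p(y)}\,\big(q\mathbf 1[x_i=y_i]-1\big).$$

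Let $\Pi_i$ be the orthogonal projection onto the range of $K_i$. The sum $K=\sum_{i=0}^nK_i$ has diagonal $Vp(x)$ and trace $V$. Jensen's inequality for $z\ln z$ gives

$$V(\ln V-H(X))\le\operatorname{tr}K\ln K.$$

Let $u$ be a unit eigenvector of $K_i$ with eigenvalue $\lambda>0$. It lies in the range of $K$. By Jensen's inequality and $\ln z\le\ln\tau+z/\tau-1$,

$$\langle u,(\ln K)u\rangle\le\ln\langle u,Ku\rangle\le\ln\lambda+\varepsilon+\frac{\langle u,(K-K_i)u\rangle}{\tau\lambda}.$$

Multiply by $\lambda$, and sum over an eigenbasis of the range of $K_i$ and over $i$. As $\operatorname{tr}K_0\ln K_0=0$, this yields

$$V(\ln V-H(X)-\varepsilon)\le\sum_{i=1}^n\operatorname{tr}K_i\ln K_i+\frac1\tau\sum_{\substack{0\le i,j\le n\\ i\ne j}}\operatorname{tr}\Pi_iK_j.\tag{12}$$

We bound the four kinds of terms on the right. Below, $i,j\ge1$ are distinct and $P_i$ is the law of $X_i$.

*First,* the nonzero eigenvalues of $K_0+K_i$ are the nonzero numbers $qP_i(a)$. Operator monotonicity of the logarithm gives $\operatorname{tr}A\ln A+\operatorname{tr}B\ln B\le\operatorname{tr}(A+B)\ln(A+B)$ for positive semidefinite $A,B$. Hence $\operatorname{tr}K_i\ln K_i\le qD_i$.

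*Second,* the range of $K_i$ lies in the span of the orthonormal vectors $\sqrt{p(\cdot\mid X_i=a)}$ with $P_i(a)>0$. Evaluating $K_j$ on these vectors gives

$$\frac1\tau\operatorname{tr}\Pi_iK_j\le\frac1\tau\sum_aP_i(a)\,\chi^2(P_{X_j\mid X_i=a})\le\frac{q-1}2(D_j+I_{ij}).$$

*Third,* $\frac1\tau\operatorname{tr}\Pi_0K_i=\frac1\tau\chi^2(P_i)\le\frac{q-1}2D_i$.

*Fourth,* we claim that $\frac1\tau\operatorname{tr}\Pi_iK_0\le\frac{10}3qD_i$. Put $z_a=qP_i(a)$. Then $qD_i=\sum_a(z_a\ln z_a-z_a+1)$ is a sum of nonnegative terms.

If some $z_a\le1/3$, then $qD_i\ge(2-\ln3)/3>0.3$, and the claim follows from $\operatorname{tr}\Pi_iK_0\le1$. Otherwise, consider the vector $\nu(x)=\sqrt{p(x)}/z_{x_i}$. It satisfies $K_i\nu=0$, so

$$\operatorname{tr}\Pi_iK_0=\|\Pi_i\sqrt p\|^2\le\|\sqrt p-\nu\|^2=\frac1q\sum_a\frac{(z_a-1)^2}{z_a}\le3\chi^2(P_i)\le\frac32\tau(q-1)D_i.$$

This proves the claim.

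Altogether, the right side of (12) is at most

$$(q-1)\sum_{i<j}I_{ij}+\Big(\frac{n(q-1)}2+\frac{13q}3\Big)\sum_iD_i.$$

The first coefficient is less than $V/(n-1)$. The second is less than $V$ by the assumption on $n$. Dividing by $V$ and using (3) proves both assertions. ∎

**Theorem 2.** *For $q\ge9$ and $n\ge3$, every distribution satisfies $\mathcal C^{(2)}\le B_1$, with equality if and only if $X$ is uniform on a saturated orthogonal array. For $q\in\{2,3,4\}$, the inequality fails at every sufficiently large length $n=(q^r-1)/(q-1)$.*

*Proof.* Let $q\ge9$. If $n\le q$, then $V<q^2$, so (1) gives strict inequality and no saturated array exists. If $n\ge q+1$, then $3(q-1)(n-2)\ge3(q-1)^2>20q$. Moreover,

$$\frac{(q-1)^2\ln(q-1)}{q(q-2)}>\ln8>2.$$

By Proposition 2, Lemma 4 applies with $\tau=1$ and gives the bound.

At equality the coordinates are uniform and pairwise independent, and $H(X)=\ln V$. The $K_i$ are then mutually orthogonal projections. Their sum is a projection, so its diagonal entries $Vp(x)$ are at most $1$. This forces $X$ to be uniform on $V$ words. The converse follows from (3).

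Now let $q\le4$. Take $U$ uniform on the vectors of $\mathbb F_q^r$ with $(U_1,U_2)\ne(0,0)$. Let $L$ be the span of the first two coordinate forms. As variables, use one linear form in $U$ from each proportionality class outside $L$. Repeat $q+1$ of these variables to reach length $n$. All marginals are uniform, and $H(X)\le\ln V+\ln(1-q^{-2})$.

Two forms that are linearly independent modulo $L$ give independent variables. Apart from repetitions, each form $a$ has $q^2-1$ other partners, namely the classes of $a+b$ with $0\ne b\in L$. Since $a(U)$ is uniform and independent of $b(U)$, such a pair has mutual information

$$\delta=\ln q-H(b(U))=\frac1{q+1}\ln\frac q{q+1}+\frac q{q+1}\ln\frac{q^2}{q^2-1}.$$

The repetitions add $O(1)$ to $\sum_{i<j}I_{ij}$. By (3),

$$\frac{\mathcal C^{(2)}}{n-1}-(n\ln q-\ln V)\ge\ln\frac{q^2}{q^2-1}-\frac{q^2-1}2\,\delta-O(1/n).$$

The constant on the right exceeds $0.2$, $0.05$ and $0.01$ for $q=2$, $3$ and $4$, respectively. ∎

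Thus a long quaternary Hamming code maximizes $\mathcal C^{(n-2)}$, while its dual does not maximize $\mathcal C^{(2)}$. For bits we can determine what nonlinearity gains.

**Theorem 3.** *For $q=2$, as $n\to\infty$,*

$$\max_X\mathcal C^{(2)}(X)=(n-1)\Big(n-\log_2n+2-\frac3{4\ln2}+o(1)\Big)\ \text{bits}.$$

*For all sufficiently large $n$, no linear code is a maximizer.*

*Proof.* The upper bound is Lemma 4 with $\tau=4$.

For the lower bound, let $m$ be the least prime with $m\equiv3\pmod4$ and $4m\ge n$. By the prime number theorem for arithmetic progressions, $m\sim n/4$. Paley's Hadamard matrix gives a $\pm1$ array with $m+1$ rows and $m$ balanced, mutually orthogonal columns [4]. Place four copies side by side, with their rows permuted independently at random. Keep $n$ columns, and let $X$ be a uniformly chosen row.

Then $D_i=0$ and $H(X)\le\ln(m+1)$. Columns from the same copy have $I_{ij}=0$. For columns from different copies, the correlation $\rho$ is a centered and scaled hypergeometric variable, with $\mathbb E\rho^2=1/m$ and $\mathbb E\rho^4=O(m^{-2})$. Their mutual information is

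$$\sum_{l\ge1}\frac{\rho^{2l}}{2l(2l-1)}\le\frac{\rho^2}2+\rho^4.$$

There are at most $6m^2$ such pairs, so some choice of permutations has $\sum_{i<j}I_{ij}\le3m+O(1)$. Equation (3) now gives $\mathcal C^{(2)}/(n-1)\ge n\ln2-\ln(n/4)-\frac34-o(1)$, as required.

The constant in the theorem is $2-3/(4\ln2)>0.91$. By duality and Theorem 1(d), the corresponding constant for linear codes is at most $\log_23-1<0.59$. ∎

### C. The Remaining Orders

We return to base $q$. For $2\le k\le n-2$, put $\mu=\min\{k,n-k\}$ and define the normalized gap $\Delta$ in (1) by

$$\max_X\mathcal C^{(k)}(X)=k\binom{n-1}k-\binom{n-1}{\mu-1}\Delta.$$

**Corollary 2.** *Suppose that $q\ge9$, or that $q\ge4$ and $k\ge n/2$. With $m=\lfloor2n/\mu\rfloor$,*

$$\log\frac{1+m(q-1)}{q^2}\le\Delta\le\log\frac{en}\mu.$$

*In particular, $|\Delta-\log(n/\mu)|\le1$.*

*Proof.* Let $h_j\le j$ be the average entropy of $j$ coordinates, and let $\Lambda$ denote the claimed lower bound. Note that $4\le m\le n-\mu+2$.

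*Case $k\ge n/2$.* The normalized gap of $X$ is $k-h_k+(\frac n\mu-1)(h_n-h_k)$. Apply Theorem 1(a) to the conditional law of $m$ coordinates given $k+2-m$ others, and average:

$$h_{k+2}-h_{k+2-m}-\tfrac m2(h_{k+2}-h_k)\le m-2-\Lambda.$$

Since $h_{k+2-m}\le k+2-m$, this gives $\Lambda\le k-h_k+(\frac m2-1)(h_{k+2}-h_k)$. The right side is at most the gap.

For the upper bound, take a uniformly random code of size $M=\lceil q^k\mu/n\rceil$. On average, at most $(M-1)q^{-k}\le\mu/n$ other codewords agree with a given one on $k$ given coordinates. As $\ln z\le z-1$, the expectation of $h_n-h_k$ is at most $(\mu/n)\log e$. The gap equals $k-h_n+\frac n\mu(h_n-h_k)$, so its expectation is at most $\log(en/\mu)$.

*Case $k<n/2$.* The gap is $\frac nk(k-h_k)+h_n-k$. Apply Theorem 2 to $m$ coordinates given $k-2$ others, and average:

$$\tfrac m2(h_k-h_{k-2})-(h_{k-2+m}-h_{k-2})\le m-2-\Lambda.$$

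Since $h_{k-2}\le k-2$ and $h_{k-2+m}\le h_n$, this gives $\Lambda\le\frac m2(k-h_k)+h_n-k$. Again the right side is at most the gap.

For the upper bound, take the empirical distribution of $M=\lceil q^kn/k\rceil$ independent uniform words. Each $k$-marginal has expected $\chi^2$-divergence $(q^k-1)/M$ from uniform, and this bounds its expected relative entropy in nats. The expected gap in nats is thus at most $1-q^{-k}+\ln(n/k+q^{-k})\le1+\ln(n/k)$.

The final assertion follows from $m(q-1)\ge\frac{3n}{2\mu}\cdot\frac{3q}4\ge qn/\mu$ and $\log e<1$. ∎

## V. RELATED WORK

The closest work is [1], whose bound (1) is attained whenever a suitable MDS code exists. Buzzi and Zambotti [8] studied weighted averages of subset entropies over a fixed alphabet. They showed that random sparse supports are optimal to leading order, and that the ideal entropy profile is generally unattainable. The random codes in Corollary 2 follow their construction. Theorems 1 and 2 give exact values and global maximizers at unbounded lengths.

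Our proofs start from the classical packing argument for the Hamming bound and the orthogonality argument for the Rao bound [3], [4]. Babai [9] and Gavinsky and Pudlák [10] bounded the joint entropy of exactly pairwise independent variables from below. Theorem 2 needs no independence assumption. For $q\ge9$ it says that

$$H(X)+\sum_iD_i+\frac1{n-1}\sum_{i<j}I_{ij}\ge\log\big(1+n(q-1)\big).$$

Cohn and Zhao [11] showed that Hamming and simplex codes are universally optimal for pair energies. Pathegama and Barg [12] derive information-theoretic optimality properties of universally optimal codes. Those results compare codes of equal size, whereas here the support and the probabilities are both free. The distinction matters, since binary Hamming codes are universally optimal but do not maximize $\mathcal C^{(n-2)}$ at large lengths.

Finally, the divergence from the pair-interaction model is at most $\mathcal C^{(2)}/(n-1)$ [13]. Theorem 2 therefore bounds it by $n-\log V$ for $q\ge9$, and saturated orthogonal arrays attain this value. The agreement between the two maxima observed in [1] thus continues past the MDS range.

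## VI. DISCUSSION AND FUTURE WORK

The suggestion of [1] that maximizers are linear is correct at the special lengths of Theorem 1, in the sense that a linear code attains the maximum. As a statement about all lengths it fails over every finite field, by Corollary 1. For binary Cohesion-2 it fails at every large length.

We have not decided whether $\mathcal C^{(2)}\le B_1$ holds for $5\le q\le8$. For those alphabets and $n\ge11$, Lemma 4 and Proposition 2 limit any violation to $0.042(n-1)$ nats. The four-bit example of [1] also remains open. Theorem 1(c) lowers its upper bound from $6$ to $10-3\log_23<5.25$, while the best known value is $5$.

## APPENDIX

*Proof of (T).* By (5), $J_\beta\ln q=\sum_{a=1}^3\varphi(w_a)$, where

$$\varphi(x)=(2\beta-1)x\ln x-\beta(1-x)\ln(1-x).$$

The function $\varphi''$ is strictly decreasing, so $\varphi'$ takes each value at most twice. At an interior extremum the three values $\varphi'(w_a)$ agree, so two entries are equal. It remains to study $f(x)=\varphi(x)+2\varphi(\frac{1-x}2)$ on $(0,1)$. We have $f'(1/3)=0$ and

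$$xf''(x)=2\beta-1-\frac{(1-\beta)x}{1-x}-\frac{\beta x}{1+x}.$$

This expression decreases strictly from a positive value to $-\infty$. Let $x_0$ be its zero. Local maxima of $f$ lie in $[x_0,1)$ and local minima lie in $(0,x_0]$. Each of these intervals contains at most one zero of $f'$. Since $f''(1/3)=\frac94(3\beta-2)$, the point $1/3$ lies in the first interval when $\beta\le2/3$ and in the second when $\beta\ge2/3$. ∎

*Proof of Proposition 2.* Let $c$ be the stated constant. Up to an additive constant, $D-c\chi^2=\sum_a\varphi(P_a)$ with $\varphi(x)=x\ln x-cqx^2$. A minimizer has positive entries, because $\varphi'(0^+)=-\infty$. As $\varphi'$ is strictly concave, these entries take at most two values. If they take two, the larger has $\varphi''<0$ and so occurs only once.

We may therefore take $P=(x,\frac{1-x}{q-1},\dots,\frac{1-x}{q-1})$. Then $D-c\chi^2$ equals

$$f(x)=x\ln x+(1-x)\ln(1-x)+\frac{q\ln(q-1)}{q-2}\,x(1-x)+\text{const}.$$

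This function has a double zero at $1/q$, and by symmetry another at $1-1/q$. Its fourth derivative is positive, so the remainder formula for Hermite interpolation at these two points gives $f\ge0$. ∎
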